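# Selecting a Faithful Set of Reviews

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short list of reviews should tell its reader, for every feature of a product, what share of the people who commented on that feature liked it. Existing selection methods either cover every feature and ignore these shares, or match overall opinion frequencies and may omit the rare features. We ask how many reviews it takes to do both. A set of reviews is *ε-faithful* if it mentions all $z$ features and has the corpus's positive share on each, within $\varepsilon$. For all $z$ and all $\varepsilon\le 1/20$, we determine exactly how many reviews are needed in the worst case. The number is $\frac12\varepsilon^{-z}$ when $1/(2\varepsilon)$ is an integer, and a polynomial-time algorithm never exceeds it. Disagreement among reviewers lowers the worst case. If all shares lie in $[1/3,2/3]$, it is $(\Theta(1/\varepsilon))^{\lceil z/2\rceil}$. If all shares equal $1/2$, it is $(\Theta(\min\{z,L\}))^{z/2}$, where $L^L=1/\varepsilon$. The last result extends the known bounds on exact zero-sum families of $\{0,\pm1\}$ vectors to approximate ones.

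**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Selection Process; G.2.1 [Discrete Mathematics]: Combinatorics

## 1. INTRODUCTION

Shoppers read only a few of the reviews of a product, and they read them with particular questions in mind. One wants to know whether the battery lasts, and another whether the radio works. Each looks at the displayed reviews that mention the feature and compares the praise with the complaints. The comparison is informative only if the feature appears at all, and appears with the right balance of opinion.

Methods based on coverage [8, 12] address the first requirement. Lappas, Crovella and Terzi [7] observed that these methods distort the balance, and introduced CHARACTERISTIC-REVIEW SELECTION (CRS). CRS asks for at most $k$ reviews in which every opinion is about as frequent as it is in the corpus.

However, CRS measures frequency relative to *all* reviews, and so it barely registers a rare feature. Suppose that 1,000 reviews praise the sound of a player, and that ten of them also mention the radio, nine of them favorably. For $k=5$, every optimal CRS solution omits the radio. Nor can we simply favor the reviews of rare features. They comment on common features too, and overrepresenting them distorts those.

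In this paper, we study the two requirements together. Informally, our question is: "How many reviews must be shown so that every feature, however rare, appears with nearly its true share of positive opinions?" We call this the FAITHFUL-REVIEW SELECTION problem. We know of no earlier study of the size that it requires.

We give tight worst-case answers for every number of features $z$ and every tolerance $\varepsilon\le1/20$. None of them depends on the size of the corpus or on how rare the features are.

| Positive shares in the corpus | Reviews needed in the worst case |
|---|---|
| Arbitrary | exactly $a_z$, where $a_1=\lceil 1/(2\varepsilon)\rceil$ and $a_{i+1}=\lceil a_i/\varepsilon\rceil$ |
| All in $[1/3,2/3]$ | $(\Theta(1/\varepsilon))^{\lceil z/2\rceil}$ |
| All equal to $1/2$ | $(\Theta(\min\{z,L\}))^{z/2}$, where $L^L=1/\varepsilon$ |

For example, with three features and a tolerance of five percentage points, 4,000 reviews always suffice and 3,999 may not. The exponential growth arises because the reader counts every displayed review once. If reviews could carry weights, then by Carathéodory's theorem $2z$ of them would reproduce all shares exactly.

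**Roadmap:** Section 2 discusses earlier work. Section 3 defines the problem, states our theorems, and proves the general lower bound and a hardness result. Section 4 presents two algorithms, and Section 5 treats corpora in which opinion is divided. Section 6 concludes.

## 2. RELATED WORK

Our problem comes from review selection, while our tools come from discrepancy theory and the study of zero-sum sequences.

**Review Selection:** Lappas and Gunopulos [8] cover the majority opinion on each feature, and Tsaparas *et al.* [12] seek to cover both polarities. The CRS problem [7] is our starting point, and we use its model of reviews. Later work ranks reviews for consistency with the corpus summary [13], or samples them to preserve class distributions [9]. These papers give objectives and selection procedures. We ask which list lengths make a guarantee on every feature possible.

**Representative Samples:** Relative approximations of set systems [5] preserve the frequency of every set whose frequency exceeds a threshold. Their size grows with the inverse of that threshold, so they give no bound when features can be arbitrarily rare. To turn fractional selections into sets, we use the linear-algebraic rounding of Beck and Fiala [3].

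**Zero-Sum Sequences:** If all shares equal $1/2$, a corpus is a zero-sum family of $\{0,\pm1\}$ vectors. The largest size of a minimal such family is the Davenport constant of the ternary cube. It is $(\Theta(z))^{z/2}$; see Alon, Kozlov and Vũ [1] and Alon and Vũ [2], who build on Håstad [4]. Plagne and Tringali [10] treat general integer boxes, and Kuhlmann, Oertel and Wengiel [6] give the latest bounds.

These results concern exact cancellation. If each tolerance is encoded by two integer inequalities, they give a bound of the form $(z/\varepsilon)^{O(z)}$ for our problem. Theorem 1 replaces it by the exact value. Theorem 3 shows that, for fixed $\varepsilon$, the superexponential growth of the zero-sum case disappears, and it determines the order of the remaining exponential base. Our proof of that theorem uses the standard circuit bound (Lemma 6) and the matrices of [2].

## 3. PROBLEM DEFINITION

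This section fixes our notation, defines the problem, and shows why it is difficult.

### 3.1 Preliminaries

A *corpus* $\mathcal R$ is a multiset of $n$ reviews on $z$ features. A review is a nonzero vector in $\{+1,-1,0\}^z$: it is positive, negative or silent on each feature. It *mentions* the features on which it is not silent. Every feature is mentioned by some review. Throughout, $0<\varepsilon\le1/20$.

A *weighting* is a vector $x\in[0,1]^{\mathcal R}$, and $|x|$ is its total weight. We identify a set with its indicator vector. Let $P_f(x)$ and $M_f(x)$ be the weights of the reviews that are positive and negative on feature $f$, and let $N_f(x)=P_f(x)+M_f(x)$. The *share* of $f$ in $x$ is $P_f(x)/N_f(x)$. We write $p_f$ for the share in $\mathcal R$, and define
$$\mathrm{err}_f(x)=P_f(x)-p_fN_f(x).$$

We need two elementary facts. For a nonnegative pair $u=(u_+,u_-)$, let $|u|=u_++u_-$, and for $u\neq0$ let $\rho(u)=u_+/|u|$.

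**LEMMA 1.** *Let $u,v,\alpha,\beta$ be nonnegative pairs with $u,v\ne0$ and $u-v=\alpha-\beta$. Then*
$$|\rho(u)-\rho(v)|\le\frac{\max\{|\alpha|,|\beta|\}}{\max\{|u|,|v|\}}.$$

PROOF. By symmetry, assume that $|u|\ge|v|$. Put $p=\rho(v)$, $D=\max\{|\alpha|,|\beta|\}$ and $\ell(y)=y_+-p|y|$. Both $\ell(\alpha)$ and $\ell(\beta)$ lie in $[-pD,(1-p)D]$, and $\ell(v)=0$. Hence $|\ell(u)|\le D$. Finally, $\rho(u)-p=\ell(u)/|u|$. □

**LEMMA 2** (cf. [3]). *Given a weighting and $r$ linear functions, we can change its fractional entries so that at most $r$ remain fractional and all $r$ functions keep their values.*

PROOF. On any $r+1$ fractional entries, some nonzero direction changes none of the functions. Move in that direction until an entry reaches 0 or 1, and repeat. □

### 3.2 The FRS problem

A set $\mathcal S\subseteq\mathcal R$ is *ε-faithful* if, for every feature $f$,
$$N_f(\mathcal S)\ge1\qquad\text{and}\qquad\left|\frac{P_f(\mathcal S)}{N_f(\mathcal S)}-p_f\right|\le\varepsilon .$$

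**PROBLEM 1 (FAITHFUL-REVIEW SELECTION (FRS)).** *Given $\mathcal R$ and $\varepsilon$, find an ε-faithful set of minimum size.*

The whole corpus is always feasible. Let $K(z,\varepsilon)$ be the supremum of the optimum over all corpora with $z$ features. Define $K_{\rm con}$ in the same way over *contested* corpora, in which all $p_f\in[1/3,2/3]$. Define $K_{\rm even}$ over *evenly split* corpora, in which all $p_f=1/2$. All three are nondecreasing in $z$, since a feature can be duplicated.

**THEOREM 1.** *Let $a_1=\lceil1/(2\varepsilon)\rceil$ and $a_{i+1}=\lceil a_i/\varepsilon\rceil$. For all $z\ge1$ and $\varepsilon\le1/20$,*
$$K(z,\varepsilon)=a_z .$$
*An ε-faithful set of at most $a_z$ reviews can be found in polynomial time.*

**THEOREM 2.** *For all $z\ge1$ and $\varepsilon\le1/20$,*
$$\left(\frac1{17\varepsilon}\right)^{\lceil z/2\rceil}\le K_{\rm con}(z,\varepsilon)\le4z\left(\frac{192}{\varepsilon}\right)^{\lceil z/2\rceil}.$$

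Let $L(\varepsilon)>1$ be the solution of $L^L=1/\varepsilon$. As $\varepsilon\to0$, it is asymptotic to $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

**THEOREM 3.** *There are absolute constants $c,C>0$ such that, for all $z\ge1$ and $\varepsilon\le1/20$,*
$$(c\mu)^{z/2}\le K_{\rm even}(z,\varepsilon)\le(C\mu)^{z/2},\qquad\text{where }\mu=\min\{z,L(\varepsilon)\}.$$

We begin with the corpora that are hardest to summarize. A *chain* has reviews of types $0,\dots,z$. Type 0 is negative on every feature. Type $i\ge1$ is silent on the features before $i$, positive on $i$, and negative on the features after $i$.

If a set has $T_i$ reviews of types $0,\dots,i$, then its negative share on feature $i$ is $T_{i-1}/T_i$. By choosing multiplicities, we can give a chain any rational negative shares $r_1,\dots,r_z\in(0,1)$.

**LEMMA 3.** $K(z,\varepsilon)\ge a_z$.

PROOF. Choose a small $\eta>0$ with $\lceil1/(2\varepsilon+\eta)\rceil=a_1$ and $\lceil a_{i-1}/(\varepsilon+\eta)\rceil=a_i$ for $2\le i\le z$. This is possible because the ceiling function is left-continuous. Take a chain with $\varepsilon<r_1\le\varepsilon+\eta$ and $r_i\le\eta$ for $i\ge2$.

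A faithful set contains a negative opinion on feature 1, so $T_0\ge1$. It also satisfies $T_0/T_1\le2\varepsilon+\eta$, and $T_{i-1}/T_i\le\varepsilon+\eta$ for $i\ge2$. By induction, $T_i\ge a_i$. □

The growth stays exponential if we drop the coverage requirement. Take a chain with all $r_i\in(\varepsilon,\varepsilon+\eta]$, and a nonempty set that is accurate only on the features it happens to mention. The set mentions feature $z$, which forces $T_{z-1}\ge1$, then $T_{z-2}\ge1$, and so on. It therefore has at least $(2\varepsilon+\eta)^{-z}$ reviews.

Chains also show that we cannot expect to come close to the optimum on every corpus.

**PROPOSITION 1.** *For every fixed rational $\varepsilon\le1/20$, it is NP-hard to approximate FRS within a factor $n^{2/3}$.*

PROOF. We reduce from monotone ONE-IN-THREE SAT [11]. Given $v$ variables and clauses of three distinct variables each, this problem asks for an assignment with exactly one true variable per clause.

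Let $Q=\lceil1/\varepsilon\rceil$, and let $m$ be the least integer with $Q^m\ge(v+1)^{100}$. Take a chain on $m$ features with $2Q^i$ reviews of types $0,\dots,i$, for each $i$. Add an *anchor* review that is positive on all chain features, and one review per variable. For each clause, add a feature that is positive in its three variable reviews and negative in the anchor and the two reviews of type 0. Then $n\le3Q^m$, which is polynomial in $v$.

A clause feature has six mentions and share $1/2$. Any other fraction with denominator at most six differs from $1/2$ by at least $1/10$. So a faithful set has equally many positive and negative opinions on every clause feature. The chain features have negative shares below $\varepsilon$.

If the instance is satisfiable, the anchor and the true variables form a faithful set of size at most $v+1$. Otherwise, every faithful set contains a review of type 0. Its chain reviews satisfy $T_{i-1}/(T_i+1)\le2\varepsilon$, so
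$$T_i\ge\left(\tfrac1{2\varepsilon}-1\right)T_{i-1}\ge Q^{0.7}\,T_{i-1}.$$
The ratio between the two cases is at least $Q^{0.69m}$, which exceeds $n^{2/3}$ for large $v$. □

## 4. ALGORITHMS

We now describe two algorithms with worst-case guarantees. The first matches Lemma 3 exactly. The second exploits additional structure in the corpus, and we apply it in Section 5.

### 4.1 The `Cascade` algorithm

`Cascade` splits the corpus into the reviews that mention rare features and the rest. It summarizes the first part recursively. It then adds a proportional selection from the second part, large enough to outweigh the bias of the first. We set $a_0=0$.

**Algorithm 1** The `Cascade` algorithm

**Input:** a corpus $\mathcal R$ of $n$ reviews on $z$ features, and $\varepsilon$
**Output:** an ε-faithful set of at most $a_z$ reviews

1. If $n\le a_z$, return $\mathcal R$.
2. For $i=1,\dots,z$, let feature $i$ be a not yet numbered feature with the fewest mentions outside $\mathcal C_1\cup\dots\cup\mathcal C_{i-1}$. Let $\mathcal C_i$ be the (possibly empty) set of reviews containing those mentions. Put $t_i=|\mathcal C_1|+\dots+|\mathcal C_i|$ and $t_0=0$.
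3. Among the indices $j\ge1$ with $t_{j-1}<n$, choose one that minimizes $\omega=(a_z-a_{j-1})/(n-t_{j-1})$.
4. Compute $\mathcal S'$ by running `Cascade` on $\mathcal C_1\cup\dots\cup\mathcal C_{j-1}$, restricted to features $1,\dots,j-1$.
5. Round the constant weighting $\omega$ on $\mathcal C_j\cup\dots\cup\mathcal C_z$ to a set $\mathcal S''$, by Steps 1 and 2 below.
6. Return $\mathcal S=\mathcal S'\cup\mathcal S''$.

**LEMMA 4.** *`Cascade` returns an ε-faithful set of at most $a_z$ reviews.*

PROOF. We use induction on $z$, and may assume that $n>a_z$. Put $A=a_{j-1}$, so that $|\mathcal S'|\le A$. Features $1,\dots,j-1$ are mentioned only in $\mathcal C_1\cup\dots\cup\mathcal C_{j-1}$. The induction hypothesis therefore takes care of them.

By line 3, we have $\omega(n-t_i)\le a_z-a_i$ for $0\le i\le z$, with equality at $i=j-1$. The case $i=0$ gives $\omega<1$. Subtracting the equality from the other cases gives
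$$\omega t_{j-1}\le A,\qquad\qquad\omega(t_i-t_{j-1})\ge a_i-A\quad(i\ge j).\tag{1}$$

**Step 1: feature $j$.** Let $N=\lfloor\omega|\mathcal C_j|\rfloor$. By (1), $N\ge a_j-A\ge1/(2\varepsilon)$. Lower the weights on $\mathcal C_j$ to $\omega'=N/|\mathcal C_j|$.

Compare two weightings on feature $j$. The first is 1 on $\mathcal S'$ and $\omega'$ on $\mathcal C_j$. The second is $\omega'$ on all of $\mathcal R$, and has share $p_j$. Both consist of the same part on $\mathcal C_j$, of weight $N$, and a further part of weight at most $A$. If $D\le A$ is the weight of the heavier further part, Lemma 1 bounds the difference of the shares by
$$\frac D{N+D}\le\frac A{N+A}\le\frac A{a_j}\le\varepsilon .$$

Let $\mathcal C_j^+$ and $\mathcal C_j^-$ be the reviews of $\mathcal C_j$ that are positive and negative on $j$. Suppose that we put weight $P$ on $\mathcal C_j^+$ and $N-P$ on $\mathcal C_j^-$. The real numbers $P$ for which feature $j$ is then within tolerance form a closed interval of length at least $2\varepsilon N\ge1$. We have just shown that it contains $\omega'|\mathcal C_j^+|$, so it contains the floor or the ceiling of that number. Take this integer as $P$.

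Then $N-P$ is the floor or the ceiling of $\omega'|\mathcal C_j^-|$. Hence we can spread $P$ evenly over $\mathcal C_j^+$ and $N-P$ evenly over $\mathcal C_j^-$, with all weights in $[0,1]$. Altogether, Step 1 adds weight less than 1 and removes weight less than 2. It does not increase the total.

**Step 2: the later features.** For $i=z,z-1,\dots,j+1$, apply Lemma 2 to the weighting on $\mathcal C_j\cup\dots\cup\mathcal C_z$. At stage $i$, preserve the total weight, and preserve $P_l$ and $M_l$ for $j\le l\le i$.

Then round the remaining fractional entries to 0 or 1. Keep the integer totals on $\mathcal C_j^+$ and $\mathcal C_j^-$, and round the total on the other reviews up. The total weight was at most the integer $a_z-A$, so $|\mathcal S''|\le a_z-A$. Thus $|\mathcal S|\le a_z$, and feature $j$ is mentioned and within tolerance.

Now consider a feature $i=j+d$ with $d\ge1$. Step 2 preserves its counts through stage $i$. After that stage, at most $2d+3$ entries change, and the total weight rises by an amount in $[0,1)$. So the weight added afterwards and the weight removed afterwards are each at most $d+2$.

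Together with Step 1 and the use of $\mathcal S'$, this shows the following. The pair $(P_i,M_i)$ of $\mathcal S$ differs from that of the constant weighting $\omega$ on $\mathcal R$ by some $\alpha-\beta$, where
$$|\alpha|,|\beta|\le A+d+4 .$$
By the greedy order, $N_i(\mathcal R)\ge|\mathcal C_l|$ for every $l\le i$. Hence (1) gives
$$\omega N_i(\mathcal R)\ge\frac{a_i-A}{d+1}.$$

Let $A'=\max\{A,1\}$. Either $A=0$ or $A\ge10$. In both cases, $A+d+4\le A'(d+4)$ and $a_i-A\ge A'\varepsilon^{-(d+1)}/2$. Therefore
$$\frac{\max\{|\alpha|,|\beta|\}}{\omega N_i(\mathcal R)}\le2(d+1)(d+4)\,\varepsilon^{d+1}\le\varepsilon,$$
because $2(d+1)(d+4)\le20^d$. The ratio is below 1, so $\mathcal S$ mentions feature $i$. By Lemma 1, its share is within $\varepsilon$ of $p_i$. □

There are at most $z$ levels of recursion. Each elimination in Lemma 2 solves a linear system of order $O(z)$ and fixes at least one review. So `Cascade` runs in polynomial time, using $O(nz^3)$ arithmetic operations. Lemmas 3 and 4 prove Theorem 1.

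### 4.2 The `Blocks` algorithm

`Cascade` may pay a factor $1/\varepsilon$ for every feature, because it dilutes bias rather than cancelling it. If bias can be cancelled on $w$ features at a time, it is enough to dilute once every $w+1$ features.

For $H\ge1$, call $\mathcal R$ *$(w,H)$-extendable* if the following holds. For every set $F$ of at most $w$ features and every nonempty $X\subseteq\mathcal R$, some weighting $y$ equals 1 on $X$ and satisfies
$$|y|\le H|X|,\qquad|\mathrm{err}_f(y)|\le\tfrac\varepsilon2N_f(y)\quad(f\in F).$$
We call $y$ an *extension* of $X$ for $F$.

Put $m=\lceil z/(w+1)\rceil$, $\Gamma=32(w+1)H/\varepsilon$ and $G_i=(12z/\varepsilon)\Gamma^{i-1}$. The `Blocks` algorithm has three steps.

**Step 1.** Sort the features by increasing $N_f(\mathcal R)$, and cut them into $m$ consecutive blocks of at most $w+1$ features. The first feature of block $i$ is its *leader*, and $n_i$ is the number of mentions of the leader. Set $\omega_0=1$, $\omega_i=\min\{\omega_{i-1},G_i/n_i\}$ for $1\le i\le m$, and $\omega_{m+1}=0$.

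**Step 2.** Let $X_i$ contain every review that mentions the leader of block $i$ or a feature of an earlier block. For each other feature $f$ of block $i$, include also $\min\{N_f(\mathcal R),\lceil G_i/\omega_i\rceil\}$ reviews that mention $f$. Let $y_i$ be an extension of $X_i$ for these other features.

**Step 3.** Form the weighting $x=\sum_{i=1}^m(\omega_i-\omega_{i+1})y_i$. Apply Lemma 2, preserving $|x|$ and all $P_f$ and $M_f$. Round the at most $2z+1\le3z$ fractional entries up.

**LEMMA 5.** *On a $(w,H)$-extendable corpus, `Blocks` returns an ε-faithful set of at most $4z\Gamma^m$ reviews.*

PROOF. A feature of block $l-1$ has at most $n_l$ mentions. Also, $\omega_in_l\le G_l$ for $l\le i$. Hence
$$\omega_i|X_i|\le(w+1)\sum_{l\le i}G_l+2wG_i\le4(w+1)G_i .$$
So the first $i$ terms of $x$ have total weight at most $8(w+1)HG_i=\varepsilon G_{i+1}/4$. The output therefore has at most $3z\Gamma^m+3z\le4z\Gamma^m$ reviews.

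Let $f$ be in block $i$. For every $l\ge i$, we have
$$|\mathrm{err}_f(y_l)|\le\tfrac\varepsilon2N_f(y_l),\qquad N_f(y_l)\ge\min\{N_f(\mathcal R),G_i/\omega_i\}.$$
Indeed, either $y_l$ equals 1 on all reviews that mention $f$, or $l=i$ and Step 2 gives both inequalities. Thus
$$N_f(x)\ge\min\{\omega_iN_f(\mathcal R),G_i\}.$$

If $\omega_i=1$ and $N_f(\mathcal R)\le G_i$, then all reviews that mention $f$ have weight 1 and are selected.

Otherwise, let $j\ge1$ be the least index with $\omega_j=\omega_i$. We claim that $N_f(x)\ge G_j$. If $\omega_i=1$, this follows from $N_f(\mathcal R)>G_i$. If $\omega_i<1$, it follows from $\omega_i=G_j/n_j$ and $N_f(\mathcal R)\ge n_j$.

The terms of $x$ with index $j,\dots,i-1$ vanish, and the terms before them have weight at most $\varepsilon G_j/4$. Hence $|\mathrm{err}_f(x)|\le\frac34\varepsilon N_f(x)$. Rounding up changes $\mathrm{err}_f$ by at most $3z=\varepsilon G_1/4\le\varepsilon N_f(x)/4$, and it does not decrease $N_f$. □

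Apart from the $m$ extensions, `Blocks` runs in polynomial time.

## 5. CORPORA WITH DIVIDED OPINION

The features in Lemma 3 are nearly unanimous. In this section, we show how much is saved when reviewers disagree. Section 5.1 proves Theorem 2, and Sections 5.2 and 5.3 prove Theorem 3.

### 5.1 Contested features

**Upper bound.** A contested corpus is $(1,3)$-extendable. Given $f$ and $X$, let
$$N=\max\left\{\frac{P_f(X)}{p_f},\frac{M_f(X)}{1-p_f}\right\}\le\min\{3N_f(X),N_f(\mathcal R)\}.$$
Starting from $X$, raise weights until the positive and negative opinions on $f$ weigh $p_fN$ and $(1-p_f)N$. This gives $\mathrm{err}_f=0$, with total weight at most $3|X|$. Lemma 5 now applies with $\Gamma=192/\varepsilon$.

**Lower bound.** Let $k=\lceil z/2\rceil$. We use $2k-1\le z$ features, named $g_1,\dots,g_k,h_2,\dots,h_k$, and review types $A_i$ and $B_i$ for $1\le i\le k$.

- Feature $g_i$ is positive in $A_i$ and negative in $B_i$.
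- Feature $h_i$ is positive in $A_{i-1}$ and $A_i$, and negative in $B_i$.

Choose the multiplicities of $A_1$ and $B_1$ so that $\frac12+\varepsilon<p_{g_1}\le\frac12+2\varepsilon$. For $i\ge2$, give $A_i$ and $B_i$ the same multiplicity, large enough that $p_{h_i}\le\frac12+\varepsilon$. This corpus is contested.

Suppose that a faithful set has $\alpha_i$ reviews of type $A_i$ and $\beta_i$ of type $B_i$, and put $\sigma_i=\alpha_i+\beta_i$. Feature $g_1$ gives $1\le\alpha_1-\beta_1\le6\varepsilon\sigma_1\le12\varepsilon\alpha_1$. For $i\ge2$, features $g_i$ and $h_i$ give
$$|\alpha_i-\beta_i|\le2\varepsilon\sigma_i,\qquad\alpha_{i-1}+\alpha_i-\beta_i\le4\varepsilon(\alpha_{i-1}+\sigma_i).$$
Hence $(1-4\varepsilon)\alpha_{i-1}\le6\varepsilon\sigma_i$. Since $\alpha_i\ge(\frac12-\varepsilon)\sigma_i$ and $\varepsilon\le1/20$, we obtain $\alpha_i\ge\alpha_{i-1}/(17\varepsilon)$. Thus $\alpha_k\ge(17\varepsilon)^{-k}$, which proves Theorem 2. □

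### 5.2 Evenly split features: the upper bound

Fix a set $F$ of $w\ge1$ features, and write $d_f=P_f-M_f$. Call a set $\mathcal S$ *η-balanced* if $|d_f(\mathcal S)|\le\eta N_f(\mathcal S)$ for all $f\in F$. An evenly split corpus is 0-balanced, and it has $\mathrm{err}_f=d_f/2$.

We shrink the corpus repeatedly, losing a constant factor of balance each time. The idea is that, where frequencies grow quickly from one feature to the next, most of a review's opinions can be neglected. Reviews then behave like sparse vectors, and sparse vectors cancel in small groups. The latter fact is standard (see [6, Section 2]), and we include its proof.

**LEMMA 6.** *Consider a zero-sum family of vectors in $\{0,\pm1\}^m$, each with at most $W\ge1$ nonzero entries. It can be partitioned into zero-sum groups of size at most $(6\sqrt W)^m$.*

PROOF. It suffices to bound a minimal nonempty zero-sum family. Let the columns of $V$ be its at most $3^m$ distinct vectors, and let $h$ list their multiplicities.

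Each extreme ray of the cone $\{h'\ge0:Vh'=0\}$ has an integer generator with at most $m+1$ nonzero entries. Up to sign, these entries are minors of $V$, so they are at most $W^{m/2}$ by Hadamard's inequality.

By Carathéodory's theorem, $h$ is a nonnegative combination of at most $3^m$ generators. A coefficient above 1 would give a proper zero-sum subfamily. So the family has at most $3^m(m+1)W^{m/2}\le(6\sqrt W)^m$ members. □

**LEMMA 7.** *Let $0<\eta\le\min\{1/20,1/w\}$ and $B=16\sqrt{L(\eta)}$. Let $\mathcal S$ be η-balanced and let $\emptyset\ne X\subseteq\mathcal S$. Then there is a $12\eta$-balanced set $\mathcal S'$ with $X\subseteq\mathcal S'\subseteq\mathcal S$ and*
$$|\mathcal S'|\le|\mathcal S|/4+5wB^w|X| .$$

PROOF. **Choosing a window.** Number the features of $F$ as $1,\dots,w$ by increasing $N_i(\mathcal S)$. Put
$$n_0=|X|,\qquad n_i=\max\{|X|,N_i(\mathcal S)\},\qquad\gamma_i=n_i/B^i .$$
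Let $b\in\{0,\dots,w-1\}$ be the first index with $\gamma_{b+1}>\eta^{-2}\min_{i\le b}\gamma_i$, and let $b=w$ if there is none. Let $a$ minimize $\gamma_i$ over $0\le i\le b$. Then
$$\gamma_a\le|X|,\qquad\gamma_a\le\gamma_i\le\eta^{-2}\gamma_a\quad(a\le i\le b).\tag{2}$$
If $a<w$, then $n_{a+1}\ge Bn_a>|X|$. So $n_i=N_i(\mathcal S)$ for every $i>a$. The *window* consists of the features $a+1,\dots,b$, and it may be empty.

**Making the reviews sparse.** Let $W=\lceil6L(\eta)\rceil\le7L(\eta)$, so that $B^W\ge2\eta^{-3}$. Restrict each review of $\mathcal S$ to the window. If its first nonzero entry is at $i$, erase its entries at $i+W$ and beyond. By (2), the number of entries erased at a window feature $f$ is at most
$$\sum_{a<i\le f-W}n_i\le\eta^{-2}n_f\sum_{k\ge W}B^{-k}\le\eta n_f .$$

The sum of the resulting vectors has absolute value at most $2\eta n_f$ in coordinate $f$. Make the sum zero by adding, for each $f$, at most $2\eta n_f$ signed unit vectors, which we call *padding*. By Lemma 6, the vectors split into zero-sum groups of size at most $(6\sqrt W)^{b-a}\le B^{b-a}$.

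**Selecting groups.** Let $X'$ consist of $X$ and all reviews of $\mathcal S$ that mention a feature $i\le a$. Then $|X'|\le(w+1)n_a$. Give weight 1 to the groups that contain a review of $X'$, and weight $1/4$ to the others.

Apply Lemma 2 to these group weights. Preserve the number of reviews, and the counts $P_f$ and $M_f$ of the original, unerased reviews for all $f\in F$. Round the at most $2w+1$ fractional weights up, and let $\mathcal S'$ consist of the reviews in the groups of weight 1.

On $\mathcal S'$, each of these $2w+1$ quantities equals a quarter of its value on $\mathcal S$, plus a term in $[0,E]$, where
$$E=\big((w+1)n_a+2w+1\big)B^{b-a}\le5w\gamma_aB^b .$$
By (2), $E\le5wB^w|X|$, which gives the size bound. We also have $N_f(\mathcal S')\ge N_f(\mathcal S)/4$ for all $f\in F$.

**Checking the balance.** There are three cases.

- If $f\le a$, then $\mathcal S'$ keeps every review of $\mathcal S$ that mentions $f$.
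- If $a<f\le b$, then the selected groups sum to zero in coordinate $f$. Only padding and erased entries contribute to $d_f(\mathcal S')$, so $|d_f(\mathcal S')|\le3\eta n_f$.
- If $f>b$, then $n_f\ge n_{b+1}>\eta^{-2}\gamma_aB^{b+1}$. Hence $E\le5w\eta^2n_f/B\le\eta n_f$, and $|d_f(\mathcal S')|\le|d_f(\mathcal S)|/4+E\le2\eta n_f$.

In every case, $|d_f(\mathcal S')|\le12\eta N_f(\mathcal S')$. □

From now on, we write $L=L(\varepsilon)$.

**COROLLARY 1.** *If $\mathcal R$ is evenly split and $w\le\ln(1/\varepsilon)$, then every nonempty $X\subseteq\mathcal R$ lies in an ε-balanced set of size at most $141w(16\sqrt L)^w|X|$.*

PROOF. Let $\eta_t=\varepsilon/12^t$, and choose $T$ with $4^T\ge n$. Note that $\eta_t\le e^{-w}\le1/w$. Start from $\mathcal S_T=\mathcal R$, which is $\eta_T$-balanced. For $t=T,\dots,1$, Lemma 7 turns $\mathcal S_t$ into an $\eta_{t-1}$-balanced set $\mathcal S_{t-1}\supseteq X$.

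For $k\ge1$ we have $L(\varepsilon^k)\le kL$, since $(kL)^{kL}\ge\varepsilon^{-k}$. Also, $\varepsilon\le e^{-w}$ implies $\eta_t\ge\varepsilon^{1+2.5t/w}$. Hence
$$L(\eta_t)^{w/2}\le(1+2.5t/w)^{w/2}L^{w/2}\le3.5^{\,t}L^{w/2}.$$
Summing the size bounds of Lemma 7 gives
$$|\mathcal S_0|\le1+5w(16\sqrt L)^w|X|\sum_{t\ge1}4^{1-t}\,3.5^{\,t}.$$
The last sum equals 28. □

**The upper bound of Theorem 3.** Suppose first that $z\le\ln(1/\varepsilon)$. Let $X$ be a set of at most $z$ reviews that mentions every feature. Corollary 1 gives a faithful set of size at most $141z^2(16\sqrt L)^z$. Alternatively, apply Lemma 6 to $\mathcal R$ with $W=z$ and keep the groups that meet $X$. This gives a faithful set of size at most $z(6\sqrt z)^z$. The smaller of the two bounds is at most $(C\mu)^{z/2}$.

Now suppose that $z>\ln(1/\varepsilon)$. Since $\varepsilon\le1/20$, we have $L\ge e$, so $L\le\ln(1/\varepsilon)$ and $\mu=L$. Put $m=\lceil z/\ln(1/\varepsilon)\rceil$ and $w=\lceil z/m\rceil-1$. Then
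$$1\le w\le\ln(1/\varepsilon),\qquad mw\le z\le m(w+1),\qquad\varepsilon^{-m}\le e^{2z}.$$
By Corollary 1, the corpus is $(w,H)$-extendable with $H=141w(16\sqrt L)^w$. Lemma 5 gives a faithful set of size at most
$$4z\,\big(4512\,w(w+1)\big)^m\,\varepsilon^{-m}\,(16\sqrt L)^{mw}\le(CL)^{z/2},$$
where we used $4512\,w(w+1)\le9024^w$. □

### 5.3 Evenly split features: the lower bound

Let $\chi_b$ be the largest absolute value of an entry of $Z^{-1}$, over invertible $b\times b$ matrices $Z$ with entries in $\{0,\pm1\}$. Hadamard's inequality gives $1\le\chi_b\le b^{b/2}$. Alon and Vũ [2] prove that $\chi_b\ge b^{b/2}2^{-(2+o(1))b}$. Hence there is an absolute constant $c_0\in(0,1]$ with $\chi_b\ge(c_0b)^{b/2}$ for all $b\ge1$. We link copies of these matrices, each small enough that the tolerance does not undo its effect.

**Construction.** Start with one feature and two equally numerous review types, one positive and one negative on it. Call the positive type the *lead*. Then append blocks of features, one at a time.

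For a block of size $b$, take $Z$ attaining $\chi=\chi_b$. Choose a coordinate $r$, with unit vector $\mathbf e_r$, such that $v=Z^{-1}\mathbf e_r$ has an entry of absolute value $\chi$. By negating columns of $Z$, we may assume that $v\ge0$.

Add $b$ new features, and $b$ new review types whose opinions on them are the columns of $Z$. Make the current lead type negative on the $r$-th new feature. If that type has multiplicity $s_0$, give the new types the multiplicities $s_0v$. Since $Zv=\mathbf e_r$, the new features are evenly split. The new lead is a type whose entry in $v$ equals $\chi$.

At the end, scale all multiplicities to integers, and discard any feature that no review mentions.

**LEMMA 8.** *Suppose that a block satisfies $10b^2\chi\varepsilon\le1$. If a faithful set has $s$ reviews of the preceding lead type, then it has at least $\chi s/2$ reviews of the block's lead type.*

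PROOF. Let $x$ list the selected numbers of the block's types. Faithfulness gives $Zx=s\mathbf e_r+\delta$, with $\|\delta\|_\infty\le2\varepsilon(\|x\|_1+s)$. This also holds in discarded coordinates, where $\delta$ is zero.

Put $\Delta=\|x-sv\|_\infty$, so that $\|x\|_1\le b(\chi s+\Delta)$. Since $x-sv=Z^{-1}\delta$,
$$\Delta\le b\chi\|\delta\|_\infty\le2\varepsilon b^2\chi\,(2\chi s+\Delta)\le(2\chi s+\Delta)/5 .$$
Hence $\Delta\le\chi s/2$, and the lead entry of $x$ is at least $\chi s/2$. □

**The lower bound of Theorem 3.** If $\mu<7$, the bound is trivial for $c\le1/7$. Otherwise, let $b=\min\{z-1,\lfloor L\rfloor\}\ge\mu/2$. Split $z-1$ features into $\lceil(z-1)/b\rceil$ blocks of nearly equal sizes $b_i$, which lie between $b/2$ and $b$. Since $L\ge7$,
$$10b_i^2\chi_{b_i}\le10L^{L/2+2}\le L^L=1/\varepsilon,$$
so Lemma 8 applies to every block.

A faithful set contains a review of the first lead type. Its size is therefore at least
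$$\prod_i\frac{(c_0b_i)^{b_i/2}}2\ge2^{-z}\left(\frac{c_0\mu}4\right)^{(z-1)/2}\ge(c\mu)^{z/2}$$
for a small absolute constant $c$, where we used $\mu\le2^z$. This completes the proof of Theorem 3. □

## 6. CONCLUSIONS

We have asked how many reviews are needed to show every feature with its true balance of opinion. For tolerances $\varepsilon\le1/20$, we found the exact worst-case number, which is about $\frac12\varepsilon^{-z}$, and a polynomial-time algorithm that meets it. When all features are contested, the exponent is halved. When they are all evenly split and $z\ge L(\varepsilon)$, the cost per feature is of order $\sqrt{L(\varepsilon)}$.

These are worst-case results, and we have not measured how close real corpora come to them. We also leave open whether the formula of Theorem 1 holds for larger tolerances, and whether the bound of Theorem 3 can be met in polynomial time. For a review site, the lower bounds mean that no selection method can promise a short unweighted list that is accurate on every feature. To make such a promise, the site needs assumptions on the corpus, or it must display weights or counts next to the reviews.
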